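\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Oa}{\mathcal{O}_\alpha}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Mag}{mag}

\title{\textbf{Estimating Change in a Population of Parameters\\ with Any Number of Trials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ individuals has a pair of parameters $(p_i,q_i)$ drawn from an unknown distribution on $[0,1]^2$, and each parameter is observed through $t$ Bernoulli trials. Vinayak, Kong and Kakade showed that, for $t\le N^{1/8-\epsilon}$, the joint distribution, the distribution of the change $q_i-p_i$ and the $\ell_1$-magnitude of change are equally hard to estimate, and that the maximum likelihood estimator (MLE) is optimal for all three. We determine, up to constant factors and for \emph{all} $N$ and $t$, both the minimax risk and the worst-case risk of the MLE in each problem. Their conclusions extend to $t\le N^{1-\epsilon}$, and this range is sharp. Beyond it the joint distribution is strictly harder to estimate than the change. The MLE is always optimal for the joint distribution and for the magnitude of change. For the distribution of change it loses a diverging factor exactly when $t=N^{1-o(1)}$ and $t=o(N)$, and we construct an estimator that is optimal throughout. The result for the joint distribution holds in every fixed dimension. In dimension one it removes the restriction $t\le N^{1/4-\epsilon}$ from the best previous analysis of the MLE.
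\end{abstract}

\section{Introduction}

Suppose that a school system tests a large group of students before and after a new curriculum is introduced. Every student has an unknown probability of answering a question correctly on each occasion. A short test says little about how much any one student improved. The scores of the whole group can nevertheless reveal how the improvements are distributed and how large they are on average.

Vinayak, Kong and Kakade \cite{VKK19} formalized this as a problem about paired Binomial observations. They fit the joint distribution of the two parameters by maximum likelihood and read off the distribution and the magnitude of change from the fit. With $N$ individuals and $t$ trials, they proved that the error has the optimal order $1/t$ for $t=\mathcal O(\log N)$, and the optimal order $1/\sqrt{t\log N}$ from there up to $t=N^{1/8-\epsilon}$. The last restriction is severe, since it requires more than $t^8$ individuals. The rate $1/\sqrt{t\log N}$ does not reach the sampling error $1/\sqrt N$ until $t$ is almost as large as $N$.

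\paragraph{Our Contributions:} We answer the following question. \emph{For arbitrary $N$ and $t$, how well can the change be estimated, and when is maximum likelihood optimal?}
\begin{itemize}[leftmargin=*]
\item We find the minimax risks for the joint distribution, the distribution of change and the magnitude of change, with no condition on $(N,t)$ and no logarithmic gaps.
\item We prove that every maximizer of the likelihood attains the minimax risk for the magnitude of change and for the joint distribution, the latter in every fixed dimension.
\item We find the order of the worst-case risk of the MLE for the distribution of change. It is not always the minimax risk, which we attain with a different estimator.
\end{itemize}

\subsection{Problem Setup and Summary of Results}

We allow $d$ parameters per individual. The paired setting is $d=2$, with $\theta_i=(p_i,q_i)$. Let $\theta_1,\dots,\theta_N$ be independent draws from an arbitrary distribution $R$ on $[0,1]^d$. We observe $Z_1,\dots,Z_N$ where, given the parameters, the coordinates $Z_{ij}\sim\mathrm{Bin}(t,\theta_{ij})$ are independent. All our rates are expressed through
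\[
\beta_t(x):=\frac1t+\frac1{\sqrt{t\log(e+x)}},\qquad
\varepsilon_d(N):=\begin{cases}N^{-1/2},&d=1,\\ \sqrt{\log(eN)/N},&d=2,\\ N^{-1/d},&d\ge3.\end{cases}
\]

\begin{theorem}(Informal) For $d=2$ and all $N,t\ge1$, the following hold up to absolute constant factors.
\begin{center}
\begin{tabular}{lll}
\toprule
Target & Minimax risk & Worst-case risk of the MLE\\
\midrule
Joint distribution & $\beta_t(N/t)+\sqrt{\log(eN)/N}$ & $\beta_t(N/t)+\sqrt{\log(eN)/N}$\\
Distribution of change & $\beta_t(N)+1/\sqrt N$ & $\beta_t(N/t)+1/\sqrt N$\\
Magnitude of change & $\beta_t(N)+1/\sqrt N$ & $\beta_t(N)+1/\sqrt N$\\
\bottomrule
\end{tabular}
\end{center}
The loss is the Wasserstein-1 distance in the first two rows and the absolute error in the last.
\end{theorem}

For fixed $\epsilon>0$ and $t\le N^{1-\epsilon}$, all six entries have order $1/t+1/\sqrt{t\log N}$.

\subsection{Related Works}

\paragraph{Learning populations of parameters:}
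Tian, Kong and Valiant \cite{TKV17} obtained the rate $1/t$ for $t=\mathcal O(\log N)$ by moment matching. For $d=1$, Vinayak, Kong, Valiant and Kakade \cite{VKVK19} proved that the MLE is optimal for $t\le N^{2/9-\epsilon}$, and \cite{VKK19} adapted their analysis to $d=2$. The widest range that we know of for $d=1$ is $t\le N^{1/4-\epsilon}$, due to Musco, Musco, Rosenblatt and Singh \cite{MMRS24}. They also showed that $t\le N^{1-\epsilon}$ would follow from a conjecture of \cite{VKVK19} on the Bernstein coefficients of Chebyshev polynomials. Theorem~\ref{thm:joint} gives this conclusion unconditionally and covers all larger $t$. We neither use nor prove the conjecture. Lee and Kennedy \cite{LK26} recently found the minimax rates for pointwise estimation of a smooth univariate mixing density, using a series estimator. Their target and assumptions differ from ours, but their rates also contain the logarithm of a ratio between $N$ and a power of $t$.

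\paragraph{Poisson mixtures and deconvolution:}
Local polynomial approximation underlies the optimal estimators of sorted discrete distributions \cite{HJW18}. Han and Shiragur \cite{HS21} approximate a Lipschitz function by a combination of Poisson probabilities whose coefficients stay close to the values of the function. Lemma~\ref{lem:kernel} serves the same purpose in the Binomial model, but its construction is modelled on deconvolution kernels \cite{Fan91}. Projecting a deconvolved distribution function onto the set of distribution functions, as we do in Section~\ref{sec:estimators}, follows \cite{DFM15}. Ma and Yang \cite{MY25} prove optimality results for the Poisson MLE and its plug-in estimators, and use its optimality conditions to localize its mass.

\paragraph{Structure of the MLE:}
We rely on the characterization of the MLE by its gradient function, due to Lindsay \cite{Lin83}. Obtaining moment relations from this function is a classical idea \cite{Lin95}, and the same function is used to count atoms in \cite{PW20,HSW26}. The bounded likelihood ratios in Lemma~\ref{lem:finger} come from van de Geer's treatment of convex models \cite{vdG96}.

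\paragraph{Lower bounds:}
Moment-matching priors for the absolute value go back to \cite{LNS99,CL11}. The term $\beta_t(N)$ in our lower bounds is due to \cite{VKK19,VKVK19}, and we reprove it because we need the construction in a more flexible form. The term $\varepsilon_d(N)$ is the rate for directly observed parameters. Its logarithm at $d=2$ originates in \cite{AKT84}; see \cite{PMK26} for a minimax version. We claim no novelty for these two terms.

\section{Main Results}

Constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$ and may change from line to line. For a random variable $\xi$, we write $\xi=\Oa(r)$ if
\[
\Pr\big(\xi>Cr\sqrt{\log(e/\alpha)}\big)\le\alpha\quad\text{for all }\alpha\in(0,1).
\]
For $\xi\ge0$ this implies $\E\xi\lesssim r$ and $\sqrt\xi=\Oa(\sqrt r)$.

For a finite measure $S$, write $Sf=\int f\,dS$ and let $|S|$ be its mass. For vectors, $|\cdot|$ is the Euclidean norm. Let $\cK=\{0,\dots,t\}^d$ and
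\[
B_u(x)=\binom tu x^u(1-x)^{t-u},\qquad B_k(\theta)=\prod_{j=1}^dB_{k_j}(\theta_j)\quad(k\in\cK).
\]
The \emph{observed fingerprint} is $h(k)=\#\{i:Z_i=k\}/N$, and the \emph{expected fingerprint} of $S$ is $h_S(k)=SB_k$. We also regard fingerprints as measures on $[0,1]^d$, through the map $k\mapsto k/t$.

\begin{definition}(\textbf{Distribution and Magnitude of Change})
For a distribution $S$ on $[0,1]^2$, let $\Delta_S$ be the law of $y-x$ when $(x,y)\sim S$, and let $\Mag(S)=\int|y-x|\,dS$.
\end{definition}

\begin{definition}(\textbf{Wasserstein-1 Distance})
$W_1(S,S')$ is the supremum of $(S-S')f$ over all 1-Lipschitz functions $f$ on the ambient Euclidean space.
\end{definition}

\paragraph{Goal:} Estimate $R$ and $\Delta_R$ in $W_1$, and $\Mag(R)$ in absolute error, uniformly over $R$.

\subsection{Information Theoretic Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $N,t\ge1$. The infima below are over all estimators based on $Z_1,\dots,Z_N$.
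\begin{enumerate}[leftmargin=*]
\item For $d=2$,
\[
\inf_{\widetilde\Delta}\sup_R\E\,W_1(\widetilde\Delta,\Delta_R)\ \ge\ \inf_{\widetilde m}\sup_R\E\,|\widetilde m-\Mag(R)|\ \gtrsim\ \beta_t(N)+N^{-1/2}.
\]
\item For every $d\ge1$,
\[
\inf_{\widetilde R}\sup_R\E\,W_1(\widetilde R,R)\ \gtrsim\ \beta_t(N/t^{d/2})+\varepsilon_d(N).
\]
\end{enumerate}
\end{theorem}

\subsection{Estimators for the Distribution and the Magnitude of Change}\label{sec:estimators}

\paragraph{Plug-in estimators.} Let
\[
\hR\in\operatorname*{arg\,max}_S\ \sum_{k\in\cK}h(k)\log h_S(k),
\]
where $S$ ranges over all distributions on $[0,1]^d$. A maximizer exists by compactness. It need not be unique, and our results hold for every measurable choice. The estimators of \cite{VKK19} are $\Delta_{\hR}$ and $\Mag(\hR)$.

\paragraph{A direct estimator of the distribution of change.} Fix a smooth even function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$. For a real parameter $1\le L\le t$, put $\Omega=\sqrt{tL}/(40d)$. For $u=0,\dots,t$ define
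\begin{equation}\label{eq:kernel}
P_u(z)=\sum_{j=0}^u\binom uj\frac{(t-j)!}{t!}z^j,\qquad
K_u(x)=\frac1{2\pi}\int\chi\Big(\frac\omega\Omega\Big)P_u(\ii\omega)e^{-\ii\omega(x+u/t)}\,d\omega .
\end{equation}
Each $K_u$ is a real Schwartz function. Let $K_k(x)=\prod_jK_{k_j}(x_j)$. For $d=2$, set
\begin{equation}\label{eq:direct}
\Psi_k(s)=\int_{\mathbb R^2}K_k(x)\,\one\Big\{\frac{k_2-k_1}t+x_2-x_1\le s\Big\}\,dx,\qquad
\widetilde F=\frac1N\sum_{i=1}^N\Psi_{Z_i}.
\end{equation}
Here we take $L=1\vee(t\wedge c\log(e+N))$ for a small absolute constant $c$. Let $\widehat\Delta_{\rm dir}$ be a distribution on $[-1,1]$ whose distribution function is closest to $\widetilde F$ in $L^1[-1,1]$. One exists by Helly's selection theorem.

\begin{theorem}(Estimation of Change)\label{thm:change}
For $d=2$, all $N,t\ge1$ and every $R$,
\begin{enumerate}[leftmargin=*]
\item $W_1(\Delta_{\hR},\Delta_R)=\Oa\big(\beta_t(N/t)+N^{-1/2}\big)$;
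\item $|\Mag(\hR)-\Mag(R)|=\Oa\big(\beta_t(N)+N^{-1/2}\big)$;
\item $W_1(\widehat\Delta_{\rm dir},\Delta_R)=\Oa\big(\beta_t(N)+N^{-1/2}\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}(MLE for the Joint Distribution)\label{thm:joint}
For all $d,N,t\ge1$ and every $R$,
\[
W_1(\hR,R)=\Oa\big(\beta_t(N/t^{d/2})+\varepsilon_d(N)\big).
\]
\end{theorem}

These bounds match Theorem~\ref{thm:lower}, except for the one on $\Delta_{\hR}$. That bound cannot be improved either.

\begin{theorem}(Lower Bound for the Plug-in Estimator)\label{thm:plugin}
For $d=2$, all $N,t\ge1$ and every choice of the maximizer $\hR$,
\[
\sup_R\E\,W_1(\Delta_{\hR},\Delta_R)\gtrsim\beta_t(N/t)+N^{-1/2}.
\]
\end{theorem}

\begin{remark}\textbf{Where the problems separate:}
Let $N\to\infty$. The ratio of the minimax risk for $R$ to that for $\Delta_R$ tends to infinity exactly when $t\ge N^{1-o(1)}$. The ratio of the worst-case risk of $\Delta_{\hR}$ to the minimax risk for $\Delta_R$ tends to infinity exactly when, in addition, $t=o(N)$. At $t\asymp N/\log N$, for example, the worst-case risks of $\widehat\Delta_{\rm dir}$, $\Delta_{\hR}$ and $\hR$ have the respective orders
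\[
\frac1{\sqrt N},\qquad\sqrt{\frac{\log N}{N\log\log N}},\qquad\sqrt{\frac{\log N}N}.
\]
\end{remark}

\begin{remark}\textbf{One parameter per individual:}
Considering $t\le N$ and $t>N$ separately shows that $\beta_t(N/\sqrt t)+N^{-1/2}\asymp\beta_t(N)+N^{-1/2}$. So in the setting of \cite{VKVK19,MMRS24} the MLE is minimax optimal for all $N$ and $t$, with risk of order
\[
\frac1t+\frac1{\sqrt{t\log(e+N)}}+\frac1{\sqrt N}.
\]
\end{remark}

\section{Proof Sketches for Main Results}

Complete proofs are in the appendices.

\paragraph{Proof sketches for the lower bounds:}
Two distributions on a segment of length about $\sqrt{L/t}$ can be $1/\sqrt{tL}$ apart while their fingerprints differ by only $2^{-L}$. A single segment receives all $N$ observations, which leads to $L\asymp\log N$. For the joint distribution we place about $(t/L)^{d/2}$ such problems side by side. Each receives only its share of the observations, so $L\asymp\log(N/t^{d/2})$ suffices.

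\paragraph{Proof sketches for the upper bounds:}
The analysis in \cite{VKK19} expands a test function $f$ in the Bernstein basis and multiplies the largest coefficient by the error of the fingerprint. We first write $f=g+(f-g)$, where $g$ is $f$ smoothed at scale $b=\sqrt{L/t}$.

The smooth part needs no polynomial approximation. The optimality conditions provide a martingale coupling of $\hR$ with the observed fingerprint, with variance $\mathcal O(1/t)$. Hence $\hR g$ is within $\mathcal O(1/(tb))$ of the sample mean of $g$, for every data set.

The remainder $f-g$ has size $b$. The kernels \eqref{eq:kernel} approximate it within $1/\sqrt{tL}$ using Bernstein coefficients of size $be^{\mathcal O(L)}$, with no other power of $t$. It is then enough to bound the fingerprint error by any fixed power of $t^{d/2}/N$. For the magnitude of change, $f-g$ lives on a thin strip around the diagonal, where the fingerprint error is polynomially small even for $t=N$.

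\paragraph{Proof sketch for the plug-in lower bound:}
We place the \emph{same} two-point problem in many well-separated clusters. Pooling the clusters could solve it, but no single cluster can. We show that the MLE does not pool. Its fitted probabilities in a cluster are determined, to very high accuracy, by the data in that cluster. Polynomial extrapolation transfers this statement from the fitted probabilities to $\hR$ itself.

\appendix

\section{Proofs of Minimax Lower Bounds}

We use two known results.

\begin{proposition}(\cite{LNS99,CL11})\label{prop:moments}
For every integer $L\ge1$ there are two distributions on $[-1,1]$ with the same first $L$ moments whose first absolute moments differ by at least $c/L$.
\end{proposition}

\begin{proposition}(\cite{AKT84,BL21})\label{prop:emp}
Let $\mu_N,\mu_N'$ be the empirical measures of two independent samples of size $N$ from a distribution $\mu$ on $[0,1]^d$. Then $\E W_1(\mu_N,\mu_N')\lesssim\varepsilon_d(N)$. If $\mu$ is uniform, then also $\E W_1(\mu_N,\mu_N')\gtrsim\varepsilon_d(N)$.
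\end{proposition}

By the inequalities of Jensen and McDiarmid, it follows that $W_1(\mu_N,\mu)=\Oa(\varepsilon_d(N))$. We will also use repeatedly that
\[
1/\sqrt{tL}\asymp\beta_t(x)\qquad\text{whenever}\qquad L\asymp t\wedge\log(e+x).
\]

\begin{lemma}\label{lem:pair}
Let $1\le L\le t$ be an integer and $a=\frac18\sqrt{L/t}$. There are distributions $\nu_0,\nu_1$ on $[-a,a]$ with $\int|x|\,d(\nu_1-\nu_0)\ge c/\sqrt{tL}$ and the following property. For $v\in[\frac14,\frac34]^d$, let $\nu_\omega^v$ be the law of $v+(0,\dots,0,x)$ with $x\sim\nu_\omega$. Then the total variation distance between $h_{\nu_0^v}$ and $h_{\nu_1^v}$ is at most $2^{-L}$, and it is zero if $L=t$.
\end{lemma}

\begin{proof}
Rescale the distributions of Proposition~\ref{prop:moments}. The first $d-1$ coordinates contribute a common independent factor, so we may take $d=1$. By the binomial theorem,
\[
\sum_u\frac{B_u(v+x)B_u(v+y)}{B_u(v)}=\Big(1+\frac{xy}{v(1-v)}\Big)^t.
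\]
Cauchy--Schwarz, $v(1-v)\ge3/16$ and $\binom tj\le(et/j)^j$ now give
\begin{align*}
\|h_{\nu_1^v}-h_{\nu_0^v}\|_1^2&\le\sum_u\frac{(h_{\nu_1^v}(u)-h_{\nu_0^v}(u))^2}{B_u(v)}
=\sum_{j=L+1}^t\binom tj\frac{\big(\int x^j\,d(\nu_1-\nu_0)\big)^2}{(v(1-v))^j}\\
&\le4\sum_{j>L}(e/12)^j\le4\cdot4^{-L}.
\end{align*}
The sum over $L+1\le j\le t$ is empty if $L=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} The first inequality holds because $|z|$ is 1-Lipschitz. For the second, apply Lemma~\ref{lem:pair} with $v=(\frac12,\frac12)$ and $L=t\wedge\lceil\log_2(2N)\rceil$. The two laws of the full sample are within total variation $1/2$, and the two magnitudes differ by at least $c/\sqrt{tL}$. Le Cam's two-point bound gives the term $\beta_t(N)$. If $R$ is supported on $\{(0,0),(0,1)\}$, the problem is to estimate a Bernoulli mean from $N$ draws. This gives the term $N^{-1/2}$.

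\emph{Part 2, first term.} Let $L=t\wedge\lceil C\log(e+N/t^{d/2})\rceil$ with $C$ large, and take $a,\nu_0,\nu_1$ from Lemma~\ref{lem:pair}. A grid of spacing $2a$ in $[\frac14,\frac34]^d$ provides $M\ge(t/L)^{d/2}$ points $v_1,\dots,v_M$. For $\omega\in\{0,1\}^M$ let $R_\omega=M^{-1}\sum_j\nu_{\omega_j}^{v_j}$. Changing one bit of $\omega$ does not change the law of the sample if $L=t$. Otherwise it changes that law in total variation by at most
\[
N2^{-L}/M\le(N/t^{d/2})L^{d/2}2^{-L}\le1/2.
\]
The functions $f_j(\theta)=(a-|\theta-v_j|)_+$ are positive on disjoint balls, so every sum $\sum_j\pm f_j$ is 1-Lipschitz. Hence $W_1(\widetilde R,R_\omega)\ge\sum_j|\widetilde Rf_j-R_\omega f_j|$. The number $R_\omega f_j$ depends only on $\omega_j$, and its two values differ by at least $c/(M\sqrt{tL})$. Averaging over $\omega$ and applying the two-point bound to each $j$ (Assouad's argument) gives a risk of at least $c/\sqrt{tL}$.

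\emph{Part 2, second term.} Draw $R$ at random, as the empirical measure of $2N$ independent uniform points $U_1,\dots,U_{2N}$. Generate the $\theta_i$ by sampling indices with replacement, and let $J$ consist of the first $N$ indices that were never sampled. Condition on the sampled indices, the points $(U_l)_{l\notin J}$ and the data. Then $R=\frac12\nu+\frac12\mu_N$, where $\nu$ is fixed and $\mu_N$ is the empirical measure of $N$ independent uniform points. If $R'=\frac12\nu+\frac12\mu_N'$ is a conditionally independent copy, then
\[
2\,\E W_1(\widetilde R,R)\ge\E W_1(R,R')=\tfrac12\E W_1(\mu_N,\mu'_N)\gtrsim\varepsilon_d(N).\qedhere
\]
\end{proof}

\section{Proofs of Upper Bounds}

\subsection{Bernstein approximation with small coefficients}

For a Lipschitz function $f$ on $\mathbb R^d$, let $\kappa_k(f)=\int f(k/t+x)K_k(x)\,dx$.

\begin{lemma}\label{lem:kernel}
There is $C_0=C_0(d)\ge1$ such that, for all $1\le L\le t$ and $k\in\cK$, we have $\int K_k=1$ and
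\begin{equation}\label{eq:tail}
\int_{|x|\ge s}|K_k(x)|\,dx\le e^{C_0L}(1+\sqrt t\,s)^{-2}\qquad(s\ge0).
\end{equation}
Moreover, every 1-Lipschitz $f$ satisfies
\begin{equation}\label{eq:approx}
\sup_{\theta\in[0,1]^d}\Big|f(\theta)-\sum_k\kappa_k(f)B_k(\theta)\Big|\le\frac C{\sqrt{tL}}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the polynomials $P_u$.} These are the numerators of the Pad\'e approximants to $e^z$, and we use their classical integral representation. Let $G$ have density $s^te^{-s}/t!$ on $(0,\infty)$. Since $\E G^{-j}=(t-j)!/t!$ for $0\le j\le t$, we have $P_u(z)=\E(1+z/G)^u$. Therefore
\begin{equation}\label{eq:taylor}
\sum_uB_u(x)P_u(z)=\E\Big(1+\frac{xz}G\Big)^t=\sum_{j=0}^t\frac{(xz)^j}{j!}.
\end{equation}
We claim that
\begin{equation}\label{eq:pade}
|P_u(z)e^{-zu/t}|\le5e^{150|z|^2/t}\qquad(z\in\mathbb C,\ |z|\le t/20).
\end{equation}
The event $G<t/10$ contributes at most
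\[
\frac{e^{|z|}}{t!}\int_0^{t/10}(s+|z|)^t\,ds\le e^{t/20}\frac{(3t/20)^{t+1}}{(t+1)!}\le e^{t/20}\Big(\frac{3e}{20}\Big)^{t+1}\le1.
\]
On the event $G\ge t/10$, the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives
\[
|(1+z/G)^ue^{-zu/t}|\le\exp\big(\lambda|G-t|+50|z|^2/t\big),\qquad\lambda=10|z|/t\le\tfrac12.
\]
Finally, $\E e^{\pm\lambda(G-t)}=e^{\mp\lambda t}(1\mp\lambda)^{-t-1}\le2e^{t\lambda^2}$. This proves \eqref{eq:pade}.

\emph{Step 2: decay.} Put $m_u(\omega)=\chi(\omega/\Omega)P_u(\ii\omega)e^{-\ii\omega u/t}$, so that $K_u(x)=\frac1{2\pi}\int m_u(\omega)e^{-\ii\omega x}d\omega$. Then $\int K_u=m_u(0)=1$. Since $2\Omega\le t/20$, Cauchy's estimates on discs of radius $\Omega$ and \eqref{eq:pade} give $|m_u^{(j)}|\le e^{CL}\Omega^{-j}$ for $j\le d+2$. Integration by parts yields $|K_u(x)|\le e^{CL}\Omega(1+\Omega|x|)^{-d-2}$. Multiply over the coordinates and use $c\sqrt t\le\Omega\le\sqrt{tL}$ to get
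\[
|K_k(x)|\le e^{CL}t^{d/2}(1+\sqrt t\,|x|)^{-d-2}.
\]
This implies \eqref{eq:tail}.

\emph{Step 3: approximation.} Let
\[
\varphi(x)=\frac1{2\pi}\int\chi(\omega/\Omega)e^{-\ii\omega x}d\omega,\qquad
f_\Omega(\theta)=\int f(y)\prod_j\varphi(y_j-\theta_j)\,dy.
\]
We have $\int\varphi=1$, $\|\varphi\|_1\le C$ and $\int|x\varphi(x)|dx\le C/\Omega$. Hence $\|f-f_\Omega\|_\infty\le C/\Omega$. Bernstein's inequality for functions with spectrum in $[-\Omega,\Omega]$ gives $\|\varphi^{(j)}\|_1\le\Omega^j\|\varphi\|_1$. Placing one derivative on $f$, we obtain $\|\partial^\gamma f_\Omega\|_\infty\le C\Omega^{\gamma_1+\dots+\gamma_d-1}$ for every multi-index $\gamma\ne0$. In particular, $f_\Omega$ equals its Taylor series at $0$.

Differentiating under the integral shows that $\kappa_k(f)=[P_{k_1}(\partial_1)\cdots P_{k_d}(\partial_d)f_\Omega](0)$. So by \eqref{eq:taylor},
\[
\sum_k\kappa_k(f)B_k(\theta)=\sum_{\gamma\in\cK}\partial^\gamma f_\Omega(0)\frac{\theta^\gamma}{\gamma!}.
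\]
Every omitted Taylor term has some $\gamma_j>t$. Since $d\Omega\le t/40$, on $[0,1]^d$ these terms sum in absolute value to at most
\[
Ce^{(d-1)\Omega}\sum_{j>t}\frac{\Omega^{j-1}}{j!}\le\frac{Ce^{d\Omega}\Omega^t}{(t+1)!}\le\frac C{t+1}\Big(\frac{e^{41/40}}{40}\Big)^t\le\frac C{\sqrt{tL}}.\qedhere
\]
\end{proof}

Consequently, if $S,S'$ are finite measures on $[0,1]^d$ and $f$ is $C$-Lipschitz, then
\begin{equation}\label{eq:transfer}
|(S-S')f|\le\frac{C(|S|+|S'|)}{\sqrt{tL}}+\sum_k|\kappa_k(f)|\,|h_S(k)-h_{S'}(k)|,\qquad|\kappa_k(f)|\le e^{C_0L}\|f\|_\infty.
\end{equation}

\subsection{A coupling of the MLE with the data}

Let $w_k=h(k)/h_{\hR}(k)$, with $w_k=0$ if $h(k)=0$, and let $D(\theta)=\sum_kw_kB_k(\theta)$. The next lemma holds for every data set.

\begin{lemma}\label{lem:kkt}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $D\le1$ on $[0,1]^d$, with equality on the support of $\hR$.
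\item For all $\theta\in[0,1]^d$ and $s>0$, $\ \sum_{k:\,|k/t-\theta|_\infty\ge s}w_kB_k(\theta)\le2d\,e^{-2ts^2}$.
\item There is a coupling of $\theta\sim\hR$ and $Z\sim h$ such that
\[
\E[Z/t\mid\theta]=\theta,\qquad\E|Z/t-\theta|^2\le\frac d{4t},\qquad\Pr(|Z/t-\theta|_\infty\ge s)\le2d\,e^{-2ts^2}.
\]
The same holds for $\theta\sim S$ and $Z\sim h_S$, for any distribution $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lindsay's condition. The derivative of the log-likelihood at $\hR$ towards the point mass at $\theta$ is $D(\theta)-1$, so $D\le1$. Also $\hR D=\sum_kh(k)=1$.

For (b), note that $B_u(x)e^{\lambda u}=(1-x+xe^\lambda)^tB_u(x')$ with $x'=xe^\lambda/(1-x+xe^\lambda)\in[0,1]$. Let $\theta'$ be $\theta$ with its $j$th coordinate changed in this way. By (a) and Hoeffding's lemma,
\begin{equation}\label{eq:mgf}
\sum_kw_kB_k(\theta)e^{\lambda(k_j-t\theta_j)}=D(\theta')\,e^{-\lambda t\theta_j}(1-\theta_j+\theta_je^\lambda)^t\le e^{t\lambda^2/8}\qquad(\lambda\in\mathbb R).
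\end{equation}
Markov's inequality with $\lambda=\pm4s$, summed over $j$, gives (b).

For (c), use the joint law $\hR(d\theta)\,w_kB_k(\theta)$, whose marginals are $\hR$ and $h$. On the support of $\hR$, both sides of \eqref{eq:mgf} equal $1$ at $\lambda=0$. Comparing their expansions at $0$ shows that, given $\theta$, the variable $Z_j$ has mean $t\theta_j$ and variance at most $t/4$. The tail bound is (b). For $S$ and $h_S$, the same argument applies with $w_k\equiv1$.
\end{proof}

\subsection{Error of the fitted fingerprint}

For $d=2$, write $\rho(x,y)=|y-x|$.

\begin{lemma}\label{lem:finger}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|h_{\hR}-h_R\|_1=\Oa\big((e+N/t^{d/2})^{-1/(2d+6)}\big)$.
\item If $d=2$ and $t\le N$, then $\sum_{k:\,\rho(k/t)\le t^{-1/4}}|h_{\hR}(k)-h_R(k)|=\Oa(t^{-1/80})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a localized basic inequality.} Fix a set $A\subseteq\cK$ and a measure $0\le R'\le R$, both nonrandom. Put
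\[
p=h_{R'},\quad q=h_{\hR},\quad\tau=h_R(A)-p(A),\quad\Gamma=|R'|-h(A)+q(A)-h_R(A).
\]
For a nonnegative vector $y$ on $A$, let $\phi_y=(p-y)/(p+y)$, with $\phi_y(k)=-1$ when $p(k)=0$. Then $|\phi_y|\le1$, and $\phi_y$ is nonincreasing in $y$.

Lemma~\ref{lem:kkt}(a) gives $\sum_Aw_kp(k)\le R'D\le|R'|$. Wherever $q>0$ we have $p/q-1\ge2\phi_q$. Hence $2\sum_Ah\phi_q\le|R'|-h(A)$. Combining this with the identity $2p\phi_q=\frac{(p-q)^2}{p+q}+p-q$, where $0/0=0$, we get
\[
\frac12\Big(\sum_A|p-q|\Big)^2\le\sum_A\frac{(p-q)^2}{p+q}\le3\tau+\Gamma+2\sum_A(h_R-h)\phi_q.
\]
The first inequality is Cauchy--Schwarz.

Suppose that, as $S$ ranges over all distributions, the restrictions of $h_S$ to $A$ are covered by at most $e^H$ nonrandom brackets $[l,u]$, where $H\ge1$, $0\le l\le u$ and $\sum_A(u-l)\le C\eta$. In each bracket,
\[
p(\phi_l-\phi_u)=\frac{2p^2(u-l)}{(p+l)(p+u)}\le2(u-l),
\]
so $\sum_Ah_R(\phi_l-\phi_u)\le C\eta+2\tau$. For the bracket containing $q$, it follows that
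\[
\sum_A(h_R-h)\phi_q\le\sum_A(h_R-h)\phi_u+C\eta+2\tau.
\]
Hoeffding's inequality and a union bound over the brackets now give
\begin{equation}\label{eq:basic}
\Big(\sum_A|h_{\hR}-h_R|\Big)^2\le C(\tau+\Gamma_++\eta)+\Oa\big(\sqrt{H/N}\big).
\end{equation}

\emph{Step 2: brackets.} Let $0<\eta\le1$ and $\psi(x)=\arcsin\sqrt x$. By Cauchy--Schwarz,
\[
\sum_u|B_u'(x)|=\sum_uB_u(x)\frac{|u-tx|}{x(1-x)}\le\sqrt{\frac t{x(1-x)}}=2\sqrt t\,\psi'(x).
\]
Partition $[0,1]$ into $\lceil\sqrt t/\eta\rceil$ intervals of equal $\psi$-length, and call their $d$-fold products \emph{cells}. On each interval the oscillations of the $B_u$ sum to at most $\pi\eta$. Taking products, $\sum_k(\sup_IB_k-\inf_IB_k)\le C\eta$ for every cell $I$.

Fix $M$ cells, and let $S$ be a measure of mass at most $1$ on their union. Round each $S(I)$ down to a multiple $s_I$ of $\eta/M$. Then
\[
\sum_Is_I\inf_IB_k\le h_S(k)\le\sum_I(s_I+\eta/M)\sup_IB_k.
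\]
This bracket has total width at most $C\eta$. The number of such brackets is at most $\binom{\lfloor M/\eta\rfloor+M}M\le e^{2M/\eta}$.

\emph{Step 3: proof of (a).} The claim is trivial if $N<t^{d/2}$. Otherwise take $A=\cK$ and $R'=R$, so that $\tau=\Gamma=0$. Using all the cells gives $H\le Ct^{d/2}\eta^{-d-1}$. With $\eta=(t^{d/2}/N)^{1/(d+3)}$, the right side of \eqref{eq:basic} is $\Oa(\eta)$.

\emph{Step 4: proof of (b).} Let $s=t^{-3/8}$ and $\zeta=4e^{-ts^2/2}=4\exp(-t^{1/4}/2)$. By averaging over $r$, there is a nonrandom $r\in[t^{-1/4},2t^{-1/4}]$ with $R(|\rho-r|\le3s)\le6t^{-1/8}$. Let $A=\{k:\rho(k/t)\le r\}$, and let $R'$ be the restriction of $R$ to $\{\rho\le r+s\}$.

Under each coupling in Lemma~\ref{lem:kkt}(c), $\Pr(|\rho(Z/t)-\rho(\theta)|\ge s)\le\zeta$. Thus $\tau\le\zeta$. Using also Hoeffding's inequality for two fixed sets,
\begin{align*}
h_R(A)&\ge R(\rho\le r-s)-\zeta,\qquad|h(A)-h_R(A)|=\Oa(N^{-1/2}),\\
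q(A)&\le\hR(\rho\le r+s)+\zeta\le h(\rho\le r+2s)+2\zeta\le R(\rho\le r+3s)+3\zeta+\Oa(N^{-1/2}).
\end{align*}
By the choice of $r$, these bounds give $\Gamma_+=\Oa(t^{-1/8})$.

Take $\eta=t^{-1/40}$. Since $|\psi(x)-\psi(y)|\le C|x-y|^{1/2}$, the strip $\{\rho\le r+s\}$ meets $M\le Ct^{7/8}\eta^{-2}$ cells. The part of a distribution $S$ outside this strip contributes at most $\zeta$ to $h_S(k)$ for each $k\in A$. We account for it by adding $\zeta$ to every upper bracket, which increases the width by at most $(t+1)^2\zeta\le C\eta$. Hence $H\le Ct^{7/8}\eta^{-3}$, and $t\le N$ gives $\sqrt{H/N}\le C\eta$. The right side of \eqref{eq:basic} is therefore $\Oa(t^{-1/40})$.
\end{proof}

\subsection{Putting the bounds together}

Let $1\le L\le t$ and $b=\sqrt{L/t}$. Suppose that $f$ and $g$ are $C$-Lipschitz and $\nabla g$ is $(C/b)$-Lipschitz. Expand $g$ to first order under the couplings of Lemma~\ref{lem:kkt}(c). The linear term has mean zero, so both $|(\hR-h)g|$ and $|(R-h_R)g|$ are at most $C/(tb)=C/\sqrt{tL}$. Applying \eqref{eq:transfer} to $f-g$ gives
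\begin{equation}\label{eq:master}
|(\hR-R)f|\le|(h-h_R)g|+\frac C{\sqrt{tL}}+\sum_k|\kappa_k(f-g)|\,|h_{\hR}(k)-h_R(k)|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
For 1-Lipschitz $f$, let $g$ be its convolution with the Gaussian law $\mathcal N(0,b^2I_d)$. Then $g$ is 1-Lipschitz, $\nabla g$ is $(C/b)$-Lipschitz, and $\|f-g\|_\infty\le Cb$. Uniformly in $f$, \eqref{eq:master} yields
\[
W_1(\hR,R)\le W_1(h,h_R)+\frac C{\sqrt{tL}}\Big(1+Le^{C_0L}\|h_{\hR}-h_R\|_1\Big).
\]
The first term is $\Oa(\varepsilon_d(N))$ by Proposition~\ref{prop:emp}. Take $L=1\vee(t\wedge c\log(e+N/t^{d/2}))$ with $c$ small. By Lemma~\ref{lem:finger}(a), the expression in parentheses is $\Oa(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
\emph{Part 1.} Repeat the preceding proof with $f$ a 1-Lipschitz function of $y-x$. Then $g$ is also a 1-Lipschitz function of $y-x$. So the first term in \eqref{eq:master} is at most $W_1(\Delta_h,\Delta_{h_R})$, which is $\Oa(N^{-1/2})$ by Proposition~\ref{prop:emp} in dimension one.

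\emph{Part 2.} If $t\le\sqrt N$, then $\beta_t(N/t)\asymp\beta_t(N)$. If $t\ge N$, then $\beta_t(N/t)\le2N^{-1/2}$. In both cases Part 1 suffices. The claim is also trivial for bounded $t$. So assume that $t$ is large and $\sqrt N<t<N$, and take $L=c\log t\ge1$ with $c$ small.

Let $f=\rho$. Let $g=\rho$ where $\rho\ge b$, and $g=(\rho^2+b^2)/(2b)$ elsewhere. These functions satisfy the assumptions of \eqref{eq:master}, whose first term is $\Oa(N^{-1/2})$ by Hoeffding's inequality. The difference $f-g$ is bounded by $b$ and vanishes outside $\{\rho\le b\}$, and $b\le t^{-1/4}/2$. By \eqref{eq:tail}, $|\kappa_k(f-g)|$ is at most $be^{C_0L}$ for all $k$, and at most $Cbe^{C_0L}t^{-1/2}$ when $\rho(k/t)>t^{-1/4}$. Lemma~\ref{lem:finger}(b) therefore bounds the last term of \eqref{eq:master} by $\Oa(be^{C_0L}t^{-1/80})$. For small $c$ this is $\Oa(1/\sqrt{tL})$, and $1/\sqrt{tL}\asymp\beta_t(N)$.

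\emph{Part 3.} Let $F$ be the distribution function of $\Delta_R$, and take all function norms on $[-1,1]$. On the line, $W_1$ is the $L^1$ distance between distribution functions. Hence $W_1(\widehat\Delta_{\rm dir},\Delta_R)\le2\|\widetilde F-F\|_1$.

To bound the bias, let $\upsilon=\operatorname{sign}(\E\widetilde F-F)$ and $f(x,y)=\int_{-1}^1\upsilon(s)\one\{y-x\le s\}\,ds$. This function is $\sqrt2$-Lipschitz. By Fubini's theorem, $\int\upsilon\Psi_k=\kappa_k(f)$ and $\int\upsilon F=Rf$. So \eqref{eq:approx} gives
\[
\|\E\widetilde F-F\|_1=\sum_kh_R(k)\kappa_k(f)-Rf\le C/\sqrt{tL}\lesssim\beta_t(N).
\]
To bound the fluctuation, put $z_k=(k_2-k_1)/t$. Since $\int K_k=1$, \eqref{eq:tail} gives
\[
|\Psi_k(s)-\one\{z_k\le s\}|\le e^{C_0L}\big(1+\sqrt{t/2}\,|s-z_k|\big)^{-2}.
\]
If the constant $c$ in the choice of $L$ is small, then $e^{C_0L}\lesssim N^{1/16}$, and so $\|\Psi_k\|_2\le V:=C(1+N^{1/16}t^{-1/4})$ for all $k$. By independence, $\E\|\widetilde F-\E\widetilde F\|_2^2\le V^2/N$. McDiarmid's inequality then gives $\|\widetilde F-\E\widetilde F\|_1=\Oa(V/\sqrt N)$. If $t\ge N^{1/4}$, then $V\le C$. Otherwise $V/\sqrt N\lesssim N^{-7/16}\le1/t$.
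\end{proof}

\section{Proof of the Lower Bound for the Plug-in Estimator}

We prove Theorem~\ref{thm:plugin}. Let $n=N/t$, and let $n_0$ be a large absolute constant. If $n<n_0$, then $\beta_t(n)\lesssim N^{-1/2}$. If $n>t$, then $\beta_t(n)\asymp\beta_t(N)$. In view of Theorem~\ref{thm:lower}, it remains to prove a lower bound of order $1/\sqrt{t\log n}$ when $n_0\le n\le t$. Set
\[
L=\lceil4\log n\rceil,\qquad\sigma=t^{-1/2},\qquad\delta=e^{-L^4/9}.
\]
The estimates below hold once $n_0$ is large enough. In particular, any fixed power of $L$ is then much smaller than any fixed positive power of $n$ or $t$.

\paragraph{The two hypotheses.} Let $\ell=4L^2\sigma$, and let $v_1,\dots,v_M$ be the points of $(\ell\mathbb Z)^2\cap[\frac14,\frac34]^2$. Then $m:=N/M\asymp nL^4$. Take $a=\sigma\sqrt L/8$ and $\nu_0,\nu_1$ from Lemma~\ref{lem:pair}, and put
\[
R_\omega=\frac1M\sum_j\nu_\omega^{v_j}\quad(\omega=0,1),\qquad f(x,y)=\min\{a,\operatorname{dist}(y-x,\ell\mathbb Z)\}.
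\]
Then $f$ is a 1-Lipschitz function of $y-x$, and $(R_1-R_0)f\ge c\sigma/\sqrt L$. We will couple the two samples so that their MLEs $\hR_0$ and $\hR_1$ satisfy
\begin{equation}\label{eq:goal}
\E|(\hR_1-\hR_0)f|\le C\sigma/L.
\end{equation}
This proves the theorem, because the triangle inequality then gives
\[
\sum_{\omega=0,1}\E W_1(\Delta_{\hR_\omega},\Delta_{R_\omega})\ge\frac{c\sigma}{\sqrt L}-\frac{C\sigma}L\gtrsim\frac1{\sqrt{t\log n}}.
\]

\paragraph{The coupling.} Independently for each individual $i$, draw a uniform label $j\in\{1,\dots,M\}$, and then draw $(Z_i^0,Z_i^1)$ from a maximal coupling of the fingerprints of $\nu_0^{v_j}$ and $\nu_1^{v_j}$. Let $N_j$ be the number of individuals with label $j$, and let $Q_j(r)=\{\theta:|\theta-v_j|_\infty\le r\sigma\}$. The boxes $Q_j(L^2)$ are disjoint. Call an individual with label $j$ \emph{irregular} if $Z_i^0\ne Z_i^1$ or $Z_i^0/t\notin Q_j(\sqrt L)$. Call $j$ \emph{good} if all of the following hold, and \emph{bad} otherwise.
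\begin{enumerate}[label=(\roman*)]
\item No irregular individual has label $j$, or has $Z_i^0/t$ or $Z_i^1/t$ in $Q_j(L^2)$.
\item $N_j\le2m$.
\item Each of the $4L^{10}$ squares of side $\sigma L^{-5}$ that tile $Q_j(1)$ contains some $Z_i^0/t$.
\item $\int_{\theta\notin Q_j(L^2/2)}e^{-t|\theta-v_j|^2}\,d(\hR_0+\hR_1)\le\delta/N$.
\end{enumerate}
We will use the following standard relations, where $\KL$ is the divergence between Bernoulli laws:
\begin{equation}\label{eq:kl}
B_k(\theta)=B_k(k/t)\,e^{-t\sum_l\KL(k_l/t\,\|\,\theta_l)},\qquad2(x-y)^2\le\KL(x\|y)\le\frac{(x-y)^2}{y(1-y)}.
\end{equation}

\begin{lemma}\label{lem:bad}
The expected number of bad indices is at most $CM/n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pair} and Hoeffding's inequality, an individual is irregular with probability at most $2^{-L}+4e^{-2(7/8)^2L}\le5\cdot2^{-L}$. Each irregular individual violates (i) for at most three indices, and $15N2^{-L}\le M/n$. Condition (ii) fails with probability at most $1/m$, by Chebyshev's inequality.

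For (iii), let $k/t\in Q_j(1)$ and let $\theta$ be in the support of $\nu_0^{v_j}$. Then $\theta_l(1-\theta_l)\ge1/6$ and $t|k/t-\theta|^2\le1+(1+\sqrt L/8)^2\le L/60$. Stirling's formula gives $B_k(k/t)\ge c/t$. So \eqref{eq:kl} gives $B_k(\theta)\ge ce^{-L/10}/t\ge cn^{-2/5}/t$. Each square contains at least $ctL^{-10}$ points $k/t$. Its expected number of observations is therefore at least $cmL^{-10}n^{-2/5}\ge\sqrt n$, and (iii) fails with probability at most $4L^{10}e^{-\sqrt n}\le1/n$.

The integrand in (iv) is at most $e^{-L^4/8}e^{-t|\theta-v_j|^2/2}$ on the domain of integration, and $\sum_je^{-t|\theta-v_j|^2/2}\le C$. Thus the integrals sum to at most $Ce^{-L^4/8}$, and at most $CNe^{-L^4/72}\le M/n$ indices violate (iv).
\end{proof}

\begin{lemma}(Locality of the MLE)\label{lem:local}
Let $j$ be good, let $\mu=N_j/N$, and let $S_\omega$ be the restriction of $\hR_\omega$ to $Q_j(L^2/2)$. Then
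\[
|S_\omega|\ge(1-\delta)\mu\quad(\omega=0,1),\qquad|(S_1-S_0)f|\le C\mu\sigma/L.
\]
\end{lemma}

\begin{proof}
Write $v=v_j$, $Q=Q_j$ and $q_\omega=h_{\hR_\omega}$. Let $D_\omega$ be the function $D$ for sample $\omega$. By (i), the two observed fingerprints agree on $Q(L^2)$. Denote their common restriction by $h$, and let $A\subseteq\cK$ be its support. Again by (i), $A/t\subseteq Q(\sqrt L)$ and $h(A)=\mu$. By (iii), $\mu>0$.

\emph{Step 1: the rest of the data has little influence.} Since $4e^{-2}<1$, parts (a) and (b) of Lemma~\ref{lem:kkt} show that every support point of $\hR_\omega$ is within $\ell_\infty$-distance $\sigma$ of some $Z_i^\omega/t$. Hence $S_\omega$ is supported in $Q(2\sqrt L)$.

Let $k\in A$. The inequality $D_\omega(k/t)\le1$ gives $q_\omega(k)\ge B_k(k/t)/N$. For $\theta\notin Q(L^2/2)$, \eqref{eq:kl} gives $B_k(\theta)\le B_k(k/t)e^{-2t|\theta-k/t|^2}\le B_k(k/t)e^{-t|\theta-v|^2}$. So by (iv),
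\begin{equation}\label{eq:cross}
(1-\delta)q_\omega\le h_{S_\omega}\le q_\omega\quad\text{on }A.
\end{equation}
Observations outside $A$ are at $\ell_\infty$-distance at least $L^2\sigma/2$ from the support of $S_\omega$. By Lemma~\ref{lem:kkt}(b), they contribute at most $4e^{-L^4/2}\le\delta$ to $D_\omega$ on that support. Since $|S_\omega|=S_\omega D_\omega$, we get $(1-\delta)|S_\omega|\le\sum_Ah\,h_{S_\omega}/q_\omega\le|S_\omega|$. With \eqref{eq:cross}, this gives
\[
(1-\delta)\mu\le|S_\omega|\le\mu/(1-\delta).
\]

\emph{Step 2: the two fits nearly agree on $A$.} By \eqref{eq:cross} and $D_0\le1$,
\[
(1-\delta)\sum_Ah\,\frac{q_1}{q_0}\le\sum_Ah\,\frac{h_{S_1}}{q_0}\le S_1D_0\le|S_1|\le\frac\mu{1-\delta}.
\]
The same holds with $0$ and $1$ exchanged. Adding the two inequalities gives
\[
\sum_Ah\,\frac{(q_1-q_0)^2}{q_0q_1}\le2\mu\big((1-\delta)^{-2}-1\big)\le5\delta\mu.
\]
By (ii), $h(k)\ge1/N\ge\mu/(2m)$ for $k\in A$. Using \eqref{eq:cross} again,
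\begin{equation}\label{eq:agree}
|h_{S_1}-h_{S_0}|\le C\sqrt{m\delta}\,(h_{S_0}+h_{S_1})\quad\text{on }A.
\end{equation}

\emph{Step 3: extrapolation.} Put $u(k)=(k-tv)/\sqrt t$, so that $k/t\in Q(r)$ exactly when $|u(k)|_\infty\le r$. Then $B_k(\theta)=B_k(v)e^{\xi(\theta)\cdot u(k)-\Lambda(\theta)}$, where
\[
\xi_l(\theta)=\sqrt t\,\log\frac{\theta_l(1-v_l)}{v_l(1-\theta_l)},\qquad\Lambda(\theta)=t\sum_{l=1}^2\KL(v_l\|\theta_l)\ge0,
\]
and $v_l$ here denotes a coordinate of $v$. On $Q(2\sqrt L)$ we have $|\xi_1|+|\xi_2|\le C\sqrt L$. Define
\[
\Phi(u)=\frac1\mu\int e^{\xi(\theta)\cdot u-\Lambda(\theta)}\,d(S_1-S_0)(\theta)\qquad(u\in\mathbb R^2),
\]
so that $h_{S_1}(k)-h_{S_0}(k)=\mu B_k(v)\Phi(u(k))$. Let $T$ be the Taylor polynomial of $\Phi$ at $0$ of total degree $J=L^2$. Since $\sum_{i>J}x^i/i!\le(ex/J)^J$ for $0\le x\le J/2$,
\begin{equation}\label{eq:rem}
|\Phi(u)-T(u)|\le(CrL^{-3/2})^J\qquad(|u|_\infty\le r,\ 1\le r\le L).
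\end{equation}
If $k\in A$ and $|u(k)|_\infty\le1$, then \eqref{eq:agree} gives $|\Phi(u(k))|\le C\sqrt{m\delta}\,e^{C\sqrt L}\le L^{-2J}$. So $|T|\le(CL^{-3/2})^J$ at these points. By (iii), they form an $L^{-5}$-net of $[-1,1]^2$ in $\ell_\infty$.

Let $\|T\|$ be the maximum of $|T|$ on $[-1,1]^2$. Markov's inequality for polynomials bounds each partial derivative of $T$ on this square by $J^2\|T\|=L^4\|T\|$. Hence $\|T\|\le(CL^{-3/2})^J+2\|T\|/L$, and so $\|T\|\le2(CL^{-3/2})^J$.

By the extremal property of Chebyshev polynomials, a univariate polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2L)^J$ on $[-L,L]$. Apply this to $T$ along lines through the origin, and use \eqref{eq:rem} with $r=L$. We obtain
\[
|\Phi(u)|\le(CL^{-1/2})^J\le e^{-L^2}\qquad(|u|_\infty\le L).
\]
By Hoeffding's inequality, the mass of $h_{S_\omega}$ outside $Q(L)$ is at most $4e^{-2(L-2\sqrt L)^2}|S_\omega|\le\mu e^{-L^2}$. Therefore $\|h_{S_1}-h_{S_0}\|_1\le3\mu e^{-L^2}$.

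\emph{Step 4: conclusion.} Apply \eqref{eq:transfer} with the parameter $L^2/(2C_0)\in[1,t]$ in place of $L$. Since $\|f\|_\infty\le a$,
\[
|(S_1-S_0)f|\le C\mu\sigma/L+3a\mu e^{-L^2/2}\le C\mu\sigma/L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
By Lemma~\ref{lem:local}, the boxes $Q_j(L^2/2)$ with $j$ good together contribute at most $C\sigma/L$ to $|(\hR_1-\hR_0)f|$. The same lemma shows that each $\hR_\omega$ has mass at most $\delta+\sum_{j\text{ bad}}N_j/N$ outside these boxes. By Lemma~\ref{lem:bad},
\[
\E\sum_{j\text{ bad}}\frac{N_j}N\le\frac Cn+\frac1N\sum_j\E|N_j-m|\le\frac Cn+\frac1{\sqrt m}\le\frac C{\sqrt n}.
\]
Since $0\le f\le a\le\sigma\sqrt L$, the remaining mass contributes at most $C\sigma\sqrt{L/n}\le C\sigma/L$ in expectation. This proves \eqref{eq:goal}, and with it Theorem~\ref{thm:plugin}.
\end{proof}

\end{document}
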